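\documentclass[aps,pre,twocolumn,floatfix,10pt]{revtex4-1}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newcommand{\BD}{\bm{D}}
\newcommand{\BE}{\bm{E}}
\newcommand{\BF}{\bm{F}}
\newcommand{\BG}{\bm{G}}
\newcommand{\BJ}{\bm{J}}
\newcommand{\BL}{\bm{L}}
\newcommand{\BP}{\bm{P}}
\newcommand{\BQ}{\bm{Q}}
\newcommand{\BR}{\bm{R}}
\newcommand{\BV}{\bm{V}}
\newcommand{\BW}{\bm{W}}
\newcommand{\Bp}{\bm{p}}
\newcommand{\Bx}{\bm{x}}
\newcommand{\Bxi}{\bm{\xi}}
\newcommand{\Bsigma}{\bm{\sigma}}
\newcommand{\Btau}{\bm{\tau}}
\newcommand{\Btheta}{\bm{\theta}}
\newcommand{\BPhi}{\bm{\Phi}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\average}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
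\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Limits of Gait-Symmetry Stabilization in Pairwise-Coupled Phase Oscillators with Zero, One, and Two Linearly Locked Interneurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the hexapod central pattern generator of Namura and Nakao, the symmetric gaits form an invariant torus on which two phase differences obey independent equations, but the condition for the stability of the symmetry holds on only part of this torus.
We determine how far this can be improved by phase oscillators with arbitrary pairwise coupling that keep the two equations exactly.
We allow any even number of legs from six upward, and auxiliary oscillators (interneurons) whose phases on the torus are rational linear combinations of the leg phases.
Each of the two equations is assumed to have a finite, nonzero number of fixed points.
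Without interneurons, the whole torus is never exponentially attracting.
With one interneuron, any attraction rate $\lambda$ is attainable, but the least possible transient amplification of errors grows exponentially with $\lambda$.
With two interneurons, any rate is attainable with an amplification bounded by a constant that depends only on the number of legs, even when the target gait is switched at arbitrary times.
Within this class, a hexapod thus needs exactly eight oscillators for arbitrarily fast recovery of the symmetry with bounded overshoot.
\end{abstract}

\maketitle

\section{Introduction}

Walking insects change their gait with speed, and the common gaits share a simple structure: a wave of steps runs along each side of the body, and the two sides are shifted by a fixed lag~\cite{Wilson1966}.
Networks of oscillators called central pattern generators (CPGs) are used to reproduce such patterns in robots~\cite{Ijspeert2008}.
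When the coupling is weak, phase reduction describes the network by one phase per oscillator, with interactions that depend on the phase differences of pairs~\cite{Kuramoto1984,Nakao2016}.

Symmetry has long guided the study of these networks.
Golubitsky \textit{et al.}~\cite{Golubitsky1998} used the symmetry types of gaits to argue for networks with twice as many cells as legs.
Aminzare \textit{et al.}~\cite{Aminzare2018} analyzed insect gait transitions by reducing six phase equations to a flow on a two-dimensional torus.
Pham and Slotine~\cite{Pham2007} gave contraction conditions for convergence to an invariant subspace, which apply to CPGs with prescribed phase lags.

Namura and Nakao~\cite{Namura2024} designed a ladder of six oscillators in which the entire family of symmetric gaits is invariant.
On this family, the contralateral lag $\alpha$ and the ipsilateral lag $\beta$ obey two independent scalar equations, so a gait is selected by choosing two functions of one variable.
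They also derived a condition for the stability of the symmetry and pointed out that it cannot hold for all $\alpha$ and $\beta$.
The coupling functions must therefore be fitted to the transitions that the robot will perform.
It is natural to ask whether other edges, other coupling functions, or more oscillators can remove this restriction while keeping the two equations.

If interactions among three or four phases are available, the symmetry relations can be imposed directly.
Such interactions can be engineered~\cite{Namura2025}, and nonpairwise terms also emerge from higher-order phase reduction~\cite{Muolo2026} and from fast adaptive weights~\cite{Kuehn2026}.
For pairwise phase coupling, the closest work we know is that of Sclosa~\cite{Sclosa2023}.
He constructed Kuramoto networks in which an open part of a torus of equilibria is stable, and found numerically networks of 36, 60, and 90 oscillators in which a whole torus is stable.
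Those tori arise by shifting internally locked groups against each other.
In the family of symmetric gaits, by contrast, no two legs keep a fixed lag.

Here, we answer the question for pairwise phase coupling with auxiliary oscillators that obey linear phase relations, as the legs do.
We call these oscillators interneurons.
We show that the legs alone can never make the whole family exponentially attracting, that one interneuron can do so only with an overshoot exponential in the attraction rate, and that two interneurons allow any rate with a bounded overshoot.
The number two is the same for every even number of legs from six upward.

Section~\ref{sec:model} defines the networks and states the results.
The lower bounds are proved in Sec.~\ref{sec:lower}, and the networks with one and two interneurons are constructed in Sec.~\ref{sec:methods}.
Section~\ref{sec:results} treats gait transitions, and Sec.~\ref{sec:conclusions} concludes.
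Appendix~\ref{sec:legs} extends the construction beyond six legs.

\section{CPG Network}
\label{sec:model}

In this section, we describe the class of networks and the quantity by which we compare them.

\subsection{Phase equations and symmetric gaits}

We consider $m \geq 3$ legs on each side and $r$ interneurons.
The $N = 2m + r$ phases, lifted to real numbers, obey
\begin{align}
\label{eq:model}
\dot{\theta}_{i} = \omega_{i} + \sum_{j \neq i} \Gamma_{ij}(\theta_{j} - \theta_{i}),
\end{align}
where the phase coupling functions (PCFs) $\Gamma_{ij}$ are smooth and $2\pi$-periodic.
Every ordered pair may have its own PCF.
All results below concern Eq.~\eqref{eq:model}.
Any PCF can be obtained, at first order in the coupling strength, from weakly coupled limit-cycle oscillators by the method of Refs.~\cite{Namura2024,Namura2024optimal}.

We denote the right and left legs by $\rR_{k}$ and $\rL_{k}$, where $k = -1,0,\dots,m-2$ runs from front to hind.
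Each oscillator is given a \textit{position} $\Bp_{i} = (s_{i},k_{i})$.
The position of $\rR_{k}$ is $(1/2,k)$, that of $\rL_{k}$ is $(-1/2,k)$, and the positions of the interneurons are arbitrary points of $\mathbb{Q}^{2}$.
The symmetric states are
\begin{align}
\label{eq:gaits}
\theta_{i} = \phi + \Bp_{i} \cdot \Bxi, \qquad \Bxi = (\alpha,\beta),
\end{align}
and they form a three-dimensional subspace $\calS \subset \mathbb{R}^{N}$, which is a torus modulo $2\pi$.

For the legs, Eq.~\eqref{eq:gaits} says that all contralateral lags equal $\alpha$ and all adjacent ipsilateral lags equal $\beta$.
These are the symmetries of Ref.~\cite{Namura2024}.
For an interneuron, it says that its phase is a rational linear combination of the leg phases with weights summing to one.
We call this \textit{linear locking} and assume it throughout.
A constant offset could be added, but it can be absorbed into the PCFs.

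Let $q$ be a common denominator of the coordinates of all positions.
We regard $\Bxi$ as a point of $\calT = \mathbb{R}^{2}/(2\pi q \mathbb{Z}^{2})$ and write $\average{\cdot}$ for the uniform average over $\calT$.

\subsection{Equations for the phase differences}

Let $A$ and $B$ be smooth $2\pi$-periodic functions.
We say that the network \textit{realizes} $(A,B)$ if $\calS$ is invariant and the motion on it satisfies
\begin{align}
\label{eq:reduced}
\dot{\alpha} = A(\alpha), \qquad \dot{\beta} = B(\beta).
\end{align}
Equivalently, there is a function $\Omega$ on $\calT$, which we leave free, such that for all $i$
\begin{align}
\label{eq:invariance}
\begin{aligned}
&\omega_{i} + \sum_{j \neq i} \Gamma_{ij}\bigl((\Bp_{j} - \Bp_{i}) \cdot \Bxi\bigr) \\
&\qquad = \Omega(\Bxi) + s_{i}A(\alpha) + k_{i}B(\beta).
\end{aligned}
\end{align}
We denote the flow of Eq.~\eqref{eq:reduced} by $\psi_{t}$ and its divergence by
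\begin{align}
\Delta(\Bxi) = A'(\alpha) + B'(\beta).
\end{align}

Every pair $(A,B)$ is realized, with $\Omega$ equal to a constant $\omega$, by the \textit{base network}
\begin{align}
\label{eq:base}
\dot{\theta}_{i} = \omega + s_{i}A(\theta_{\rR_{k_{i}}} - \theta_{\rL_{k_{i}}}) + k_{i}B(\beta_{i}).
\end{align}
Here, $\beta_{i}$ is the phase of leg $i$ minus that of the leg in front of it; for a front leg, it is the phase of the next leg minus its own.
Interneurons at position $(0,0)$ can be appended with $\dot{\theta}_{i} = \omega$.
For $m = 3$, the ladder of Ref.~\cite{Namura2024} is Eq.~\eqref{eq:base} with an extra term at each middle leg that vanishes on $\calS$, and with $A = 2\varepsilon c_{1}\Gamma_{1}$ and $B = \varepsilon c_{2}\Gamma_{2}$ in the notation used there.
That ladder can replace Eq.~\eqref{eq:base} in all arguments below.

\subsection{Stability of the symmetry}

The Jacobian of Eq.~\eqref{eq:model} on $\calS$ is
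\begin{align}
\label{eq:jacobian}
(\BJ(\Bxi)\Bx)_{i} = \sum_{j \neq i} \Gamma'_{ij}\,(x_{j} - x_{i}),
\end{align}
where $\Gamma'_{ij}$ is evaluated at $(\Bp_{j} - \Bp_{i}) \cdot \Bxi$.
The derivative of a periodic function has zero mean, so
\begin{align}
\label{eq:mean}
\average{\Gamma'_{ij}} = 0 \quad \text{if } \Bp_{i} \neq \Bp_{j}.
\end{align}

The space $\calS$ is spanned by $\bm{1} = (1,\dots,1)$, $\bm{s} = (s_{i})$, and $\bm{k} = (k_{i})$.
We have $\BJ\bm{1} = \bm{0}$, and differentiating Eq.~\eqref{eq:invariance} gives
\begin{align}
\label{eq:tangent}
\BJ\bm{s} = (\partial_{\alpha}\Omega)\bm{1} + A'\bm{s}, \quad
\BJ\bm{k} = (\partial_{\beta}\Omega)\bm{1} + B'\bm{k}.
\end{align}
Hence, $\BJ$ induces a map $\BJ_{\perp}$ on the quotient $\calX = \mathbb{R}^{N}/\calS$, which we call the transverse Jacobian.
We equip $\calX$ with the Euclidean distance to $\calS$ as its norm, and identify it with $\calS^{\perp}$ when convenient.

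A small violation of the symmetry evolves by $\dot{\Bx} = \BJ_{\perp}(\psi_{t}\Bxi)\Bx$.
Let $\BPhi_{t}(\Bxi)$ be the fundamental matrix of this equation.
We say that $\calS$ attracts with \textit{rate} $\lambda > 0$ and \textit{overshoot} $M$ if
\begin{align}
\label{eq:attract}
\norm{\BPhi_{t}(\Bxi)} \leq M \exp(-\lambda t) \quad (\Bxi \in \calT,\; t \geq 0).
\end{align}
For given $m$, $A$, and $B$, we define $M_{r}(\lambda)$ as the infimum of such $M$ over all networks with $r$ interneurons, at any positions, that realize $(A,B)$.
We set $M_{r}(\lambda) = \infty$ if there is no such $M$.

\subsection{Main results}

Let $m \geq 3$, and assume that each of $A$ and $B$ has a finite, nonzero number of zeros per period.
This covers the wave, tetrapod, and tripod controllers of Ref.~\cite{Namura2024}.
Define
\begin{align}
\kappa = \average{\max(\Delta,0)},
\end{align}
which is positive because $\Delta$ has zero mean and does not vanish identically.
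We will prove that, for every $\lambda > 0$,
\begin{gather}
\label{eq:main0}
M_{0}(\lambda) = \infty, \\
\label{eq:main1}
\exp(\lambda/\kappa) \leq M_{1}(\lambda) \leq \exp\bigl(C(1 + \lambda)\bigr), \\
\label{eq:main2}
M_{2}(\lambda) \leq M_{*},
\end{gather}
where $C$ depends only on $m$, $A$, and $B$, and $M_{*}$ depends only on $m$.
The bound~\eqref{eq:main2} needs no assumption on the zeros.
It is attained by adding a multiple of one fixed coupling to the base network, and Sec.~\ref{sec:switching} gives a nonlinear version that allows switching of $A$ and $B$.

\section{Lower bounds}
\label{sec:lower}

In this section, we prove Eq.~\eqref{eq:main0} and the lower bound in Eq.~\eqref{eq:main1}.
They come from two different obstructions.

\subsection{Networks without interneurons}
\label{sec:shear}

Define the \textit{shear} $\Bsigma$ by $\sigma_{i} = s_{i}k_{i}$.
A displacement along $\Bsigma$ gives the two sides different ipsilateral lags, so $\Bsigma \notin \calS$.
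We show that every network that realizes $(A,B)$ and has $s_{i} = \pm 1/2$ for all $i$ satisfies
\begin{align}
\label{eq:shear}
\BJ_{\perp}(\Bxi)\Bsigma = \Delta(\Bxi)\Bsigma \quad \text{in } \calX.
\end{align}
This class contains all networks without interneurons, and also those whose interneurons share their positions with legs.

Let $O_{i}$ be the set of $j$ with $s_{j} \neq s_{i}$ and $k_{j} \neq k_{i}$.
Let $\Pi_{\alpha}$ and $\Pi_{\beta}$ denote averaging over $\alpha$ and over $\beta$, and apply $\Pi = (1 - \Pi_{\alpha})(1 - \Pi_{\beta})$ to Eq.~\eqref{eq:invariance}.
This operator annihilates functions of $\alpha$ alone and of $\beta$ alone.
From a term with $j \in O_{i}$, it only subtracts the mean.
Therefore,
\begin{align}
\sum_{j \in O_{i}} \bigl( \Gamma_{ij} - \average{\Gamma_{ij}} \bigr) = \Pi\Omega,
\end{align}
where the right-hand side does not depend on $i$.
Differentiating in $\beta$ and using $s_{j} - s_{i} = -2s_{i}$ for $j \in O_{i}$, we obtain
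\begin{align}
\label{eq:oblique}
\sum_{j \neq i} \Gamma'_{ij}\,(s_{j} - s_{i})(k_{j} - k_{i}) = -2s_{i}\,\partial_{\beta}\Pi\Omega.
\end{align}

We now insert
\begin{align}
\begin{aligned}
\sigma_{j} - \sigma_{i} ={}& k_{i}(s_{j} - s_{i}) + s_{i}(k_{j} - k_{i}) \\
&+ (s_{j} - s_{i})(k_{j} - k_{i})
\end{aligned}
\end{align}
into Eq.~\eqref{eq:jacobian}.
By Eqs.~\eqref{eq:tangent} and \eqref{eq:oblique},
\begin{align}
(\BJ\Bsigma)_{i} = \Delta\,\sigma_{i} + k_{i}\,\partial_{\alpha}\Omega + s_{i}\,\partial_{\beta}(\Omega - 2\Pi\Omega).
\end{align}
The last two terms form a vector in $\calS$, which proves Eq.~\eqref{eq:shear}.

By Liouville's formula, it follows that
\begin{align}
\BPhi_{t}(\Bxi)\Bsigma = \bigl( \det D\psi_{t}(\Bxi) \bigr)\Bsigma.
\end{align}
The shear is thus amplified by exactly the same factor as area in the $(\alpha,\beta)$ plane.
Since $\psi_{t}$ is a diffeomorphism of $\calT$, this factor has mean one.
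For every $t$, there is therefore a point with $\norm{\BPhi_{t}(\Bxi)} \geq 1$, and Eq.~\eqref{eq:attract} fails for all $\lambda > 0$ and $M$.
This proves Eq.~\eqref{eq:main0}.
In particular, no rewiring of the six oscillators of Ref.~\cite{Namura2024} that keeps Eq.~\eqref{eq:reduced} can improve the damping of the shear at even one gait.

\subsection{Networks with one interneuron}
\label{sec:overshoot}

We next show that, if all positions are distinct, Eq.~\eqref{eq:attract} implies
\begin{align}
\label{eq:tradeoff}
\lambda \leq \kappa \ln M,
\end{align}
for any number of interneurons.

By Eq.~\eqref{eq:mean}, $\tr\BJ = -\sum_{i \neq j}\Gamma'_{ij}$ has zero mean.
By Eq.~\eqref{eq:tangent}, $\tr\BJ_{\perp} = \tr\BJ - \Delta$, which also has zero mean.
Hence, the function
\begin{align}
f(\Bxi) = \lambda + \frac{\tr\BJ_{\perp}(\Bxi)}{N - 3}
\end{align}
satisfies $\average{f} = \lambda$.
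On the other hand, Liouville's formula and $\det\BPhi_{t} \leq \norm{\BPhi_{t}}^{N-3}$ give
\begin{align}
\int_{0}^{t} f(\psi_{t'}\Bxi)\,dt' = \lambda t + \frac{\ln\det\BPhi_{t}(\Bxi)}{N - 3} \leq \ln M.
\end{align}

Following the construction of the available storage by Willems~\cite{Willems1972}, we set
\begin{align}
U(\Bxi) = \sup_{t \geq 0} \int_{0}^{t} f(\psi_{t'}\Bxi)\,dt'.
\end{align}
This function is lower semicontinuous, hence measurable, and $0 \leq U \leq \ln M$.
Restricting the supremum to times beyond a given $t > 0$ shows that
\begin{align}
\int_{0}^{t} f(\psi_{t'}\Bxi)\,dt' \leq U(\Bxi) - U(\psi_{t}\Bxi).
\end{align}
We average over $\calT$ and change variables in the last term.
Since $\det D\psi_{-t} = 1 - t\Delta + O(t^{2})$ uniformly, the result is
\begin{align}
\begin{aligned}
\lambda t + O(t^{2}) &\leq \average{U\,(1 - \det D\psi_{-t})} \\
&= t\average{U\Delta} + O(t^{2}).
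\end{aligned}
\end{align}
Dividing by $t$ and letting $t \to 0$ gives $\lambda \leq \average{U\Delta} \leq \kappa\ln M$, which is Eq.~\eqref{eq:tradeoff}.

A single interneuron either shares its position with a leg or does not.
In the first case, Sec.~\ref{sec:shear} excludes Eq.~\eqref{eq:attract}, and in the second case, Eq.~\eqref{eq:tradeoff} applies.
This proves the lower bound in Eq.~\eqref{eq:main1}.

\section{Stabilization methods}
\label{sec:methods}

To avoid both obstructions, a network needs an oscillator with $s_{i} \neq \pm 1/2$ and two oscillators with the same position.
We use interneurons at $(0,0)$: first one, denoted by $\rP$, and then two, denoted by $\rP$ and $\rQ$.
On $\calS$, their phase is the mean of the phases of $\rR_{0}$ and $\rL_{0}$.

\subsection{Functional forms of the coupling functions}
\label{sec:rule}

We call a vector field of the form~\eqref{eq:model} a \textit{silent coupling} if it vanishes on $\calS$.
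Adding it to a network does not change Eq.~\eqref{eq:reduced}, and linear combinations of silent couplings are silent.
We here describe the Jacobians that we can produce in this way.

Fix an oscillator $i$ and a linear form $\ell(\Bx) = \sum_{j}\ell_{j}x_{j}$ that vanishes on $\calS$, i.e., $\sum_{j}\ell_{j} = 0$ and $\sum_{j}\ell_{j}\Bp_{j} = \bm{0}$.
Suppose that there is a vector $\Btau$ such that every $j \neq i$ with $\ell_{j} \neq 0$ has the position
\begin{align}
\Bp_{j} = \Bp_{i} + n_{j}\Btau, \qquad n_{j} \in \mathbb{Z} \setminus \{0\}.
\end{align}
Let $\chi$ be a zero-mean trigonometric polynomial whose frequencies are divisible by all $n_{j}$, and let $\hat{\chi}$ be a primitive of $\chi$.
For these $j$, we choose the $2\pi$-periodic PCFs
\begin{align}
\label{eq:pcf}
\Gamma_{ij}(\varphi) = \ell_{j}n_{j}\,\hat{\chi}(\varphi/n_{j}).
\end{align}
On $\calS$, their sum is $\hat{\chi}(\Btau \cdot \Bxi)\sum_{j}\ell_{j}n_{j} = 0$, so the coupling is silent.
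Its Jacobian has the single nonzero row
\begin{align}
(\BJ\Bx)_{i} = \chi(\Btau \cdot \Bxi)\,\ell(\Bx).
\end{align}
We then say that oscillator $i$ \textit{receives} $\chi\ell$.

We use the directions $\Btau = (1/2,0)$, $(0,1)$, and $(1/2,1)$, for which $|n_{j}| \leq m - 1$.
Fix a positive integer $\nu$ such that $2\nu$ is divisible by $1,\dots,m-1$; for the hexapod, $\nu = 1$.
With
\begin{align}
a = \nu\alpha, \qquad b = 2\nu\beta,
\end{align}
the angles $2\nu\,\Btau \cdot \Bxi$ of the three directions are $a$, $b$, and $a + b$.
Any zero-mean trigonometric polynomial in the corresponding angle is thus an admissible coefficient.

Below, $r_{k}$, $l_{k}$, $x_{\rP}$, and $x_{\rQ}$ are the components of $\Bx$ at $\rR_{k}$, $\rL_{k}$, $\rP$, and $\rQ$.
The forms $r_{k+1} - 2r_{k} + r_{k-1}$ and $l_{k+1} - 2l_{k} + l_{k-1}$ are called the second differences of the two sides.

\subsection{Stabilization with one interneuron}

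We here prove the upper bound in Eq.~\eqref{eq:main1}.
Consider the following forms $\ell$ with angles $\vartheta_{\ell}$:
the form $r_{0} + l_{0} - 2x_{\rP}$ with angle $a$, the form $r_{1} + l_{-1} - 2x_{\rP}$ with angle $a + b$, and all second differences with angle $b$.
Their common kernel is $\calS$.
Indeed, the second differences make each side affine in $k$, the difference of the first two forms makes the two slopes equal, and the first form fixes $x_{\rP}$.

Let $n$ be a positive integer.
For each of these forms, let each oscillator $i$ with $\ell_{i} \neq 0$ receive $-\ell_{i}\cos(n\vartheta_{\ell})\,\ell$.
The Jacobian of this silent coupling has the quadratic form
\begin{align}
\label{eq:quadratic}
-\sum_{\ell}\cos(n\vartheta_{\ell})\,\ell(\Bx)^{2}.
\end{align}
Equation~\eqref{eq:reduced} has finitely many fixed points on $\calT$.
By Dirichlet's theorem on simultaneous approximation, we can choose $n$ so that all $\cos(n\vartheta_{\ell})$ exceed $1/2$ at all of these points.
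The same then holds on $I_{A} \times I_{B}$ for some open neighborhoods $I_{A}$ and $I_{B}$ of the zeros of $A$ and $B$.
Thus, there are constants $C_{1},C_{2} > 0$ such that, for $\Bx \in \calS^{\perp}$, the form~\eqref{eq:quadratic} is at most $-C_{1}\norm{\Bx}^{2}$ on $I_{A} \times I_{B}$ and at most $C_{2}\norm{\Bx}^{2}$ elsewhere.

The solution $\alpha(t)$ is monotone and cannot cross a zero of $A$, so it travels a distance of at most $2\pi$.
Its speed outside $I_{A}$ is bounded away from zero.
The same applies to $\beta(t)$.
Hence, the total time that a trajectory spends outside $I_{A} \times I_{B}$ is at most a constant $T_{0}$.

We add $K > 0$ times this coupling to the base network, whose Jacobian has norm at most some $C_{3}$.
Integrating $d\ln\norm{\Bx}/dt$ gives
\begin{align}
\ln\norm{\BPhi_{t}} \leq (C_{1} + C_{2})KT_{0} - (C_{1}K - C_{3})t.
\end{align}
The choice $K = (\lambda + C_{3})/C_{1}$ completes the proof of Eq.~\eqref{eq:main1}.

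\subsection{Stabilization with two interneurons}
\label{sec:two}

A matrix is Hurwitz if all its eigenvalues have negative real parts.
We call a silent coupling a \textit{stabilizer} if its transverse Jacobian is Hurwitz at every $\Bxi \in \calT$.
We here construct a stabilizer for the six legs with $k = -1,0,1$ and the interneurons $\rP$ and $\rQ$.
Further legs are added in Appendix~\ref{sec:legs}.

We stabilize the modes on successively slower timescales, in the spirit of Fisher and Fuller~\cite{Fisher1958}, and use the following standard fact.
Let $\BG(\Bxi)$ and $\BD(\Bxi)$ be continuous real matrix functions on $\calT$.
Suppose that, at each $\Bxi$, zero is an algebraically simple eigenvalue of $\BG$ with right and left null vectors $\Bx_{0}$ and $y$, the other eigenvalues have negative real parts, and
\begin{align}
\label{eq:criterion}
\frac{y(\BD\Bx_{0})}{y(\Bx_{0})} < 0.
\end{align}
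Then, $\BG + \delta\BD$ is Hurwitz on all of $\calT$ for sufficiently small $\delta > 0$.
Indeed, the zero eigenvalue moves to $\delta\, y(\BD\Bx_{0})/y(\Bx_{0}) + O(\delta^{2})$~\cite{Kato1976}, and both this expansion and the gap to the other eigenvalues are uniform by compactness.

\subsubsection{Coordinates and available terms}

The space $\calX$ has dimension five.
We use the coordinates
\begin{align}
\begin{aligned}
e &= x_{\rQ} - x_{\rP}, \\
h &= r_{0} + l_{0} - x_{\rP} - x_{\rQ}, \\
u &= r_{1} - 2r_{0} + r_{-1}, \\
v &= l_{1} - 2l_{0} + l_{-1}, \\
w &= r_{1} - r_{-1} - l_{1} + l_{-1},
\end{aligned}
\end{align}
with the dual basis $\BE_{e},\BE_{h},\BE_{u},\BE_{v},\BE_{w}$.
The vector $\BE_{w}$ is proportional to the shear.
We also need the form
\begin{align}
d = r_{1} + l_{-1} - x_{\rP} - x_{\rQ} = h + \tfrac{1}{2}(u + v + w).
\end{align}
The unit displacements of the individual oscillators, written in boldface, are given in $\calX$ by
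\begin{align}
\label{eq:units}
\begin{aligned}
\BP &= -\BE_{e} - \BE_{h}, & \BQ &= \BE_{e} - \BE_{h}, \\
\BR_{0} &= \BE_{h} - 2\BE_{u}, & \BL_{0} &= \BE_{h} - 2\BE_{v}, \\
\BR_{\pm 1} &= \BE_{u} \pm \BE_{w}, & \BL_{\pm 1} &= \BE_{v} \mp \BE_{w}.
\end{aligned}
\end{align}
The product $\BF\ell$ of a vector and a form denotes the map $\Bx \mapsto \ell(\Bx)\BF$.

The following terms are Jacobians of silent couplings.
In (i)--(iii), which follow from Sec.~\ref{sec:rule}, the coefficient is any zero-mean trigonometric polynomial in the stated angle.
\begin{enumerate}
\item[(i)] With angle $a$, the legs $\rR_{0}$ and $\rL_{0}$ can receive $h$ and $e$, $\rP$ can receive $h + e$, and $\rQ$ can receive $h - e$.
\item[(ii)] With angle $b$, each leg can receive each second difference of its own side.
\item[(iii)] With angle $a + b$, the leg $\rR_{1}$ can receive $d$, $\rP$ can receive $d + e$, and $\rQ$ can receive $d - e$.
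\item[(iv)] The interneurons can receive any constant multiple of $e$, through a multiple of $\sin(\theta_{\rQ} - \theta_{\rP})$.
\end{enumerate}
Note that $h + e$ and $d + e$ do not involve $x_{\rQ}$, and that $h - e$ and $d - e$ do not involve $x_{\rP}$, as Sec.~\ref{sec:rule} requires.
By Eq.~\eqref{eq:units}, item (ii) provides $\BF u$ for any zero-mean trigonometric polynomial $\BF(b)$ with values in the span of $\BE_{h}$, $\BE_{u}$, and $\BE_{w}$.
It provides $\BF v$ in the same way, with $\BE_{v}$ in place of $\BE_{u}$.

\subsubsection{A stable matrix for three modes}

We first show that constant damping of $h$ would suffice to stabilize $u$ and $v$.
For $\eta > 0$, let
\begin{align}
\mu_{1} = \eta\sin b, \qquad \mu_{2} = \tfrac{1}{4}\eta^{2}\cos 2b,
\end{align}
and consider, in the coordinates $(h,u,v)$,
\begin{align}
\label{eq:G3}
\BG_{3} =
\begin{bmatrix}
-1 & \mu_{1} & -\frac{5}{2}\mu_{1} \\
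2 & \mu_{1} - \mu_{2} & 0 \\
2 & 0 & 2\mu_{1} - \mu_{2}
\end{bmatrix}.
\end{align}
Its characteristic polynomial is $\zeta^{3} + g_{1}\zeta^{2} + g_{2}\zeta + g_{3}$, where
\begin{align}
\begin{aligned}
g_{1} &= 1 - 3\mu_{1} + 2\mu_{2}, \\
g_{2} &= 2\mu_{2} + (\mu_{1} - \mu_{2})(2\mu_{1} - \mu_{2}), \\
g_{3} &= \mu_{1}^{2} + \mu_{2}^{2}.
\end{aligned}
\end{align}
The Routh--Hurwitz conditions are $g_{1} > 0$, $g_{3} > 0$, and $g_{1}g_{2} > g_{3}$.
The first holds for small $\eta$, and the second holds because $\sin b$ and $\cos 2b$ have no common zero.
For the third, we have, uniformly in $b$,
\begin{align}
\begin{aligned}
g_{1}g_{2} - g_{3} &= \mu_{1}^{2} + 2\mu_{2} + O(\eta^{3}) \\
&= \tfrac{1}{2}\eta^{2} + O(\eta^{3}).
\end{aligned}
\end{align}
We fix $\eta$ so small that $\BG_{3}$ is Hurwitz for all $b$.

We denote the three columns of $\BG_{3}$, regarded as vectors in $\calX$, by $-\BF_{0}$, $\BF_{u}$, and $\BF_{v}$.
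The terms $\BF_{u}u$ and $\BF_{v}v$ are available by (ii).
The term $-\BF_{0}h$ has a nonzero mean and must be generated indirectly.

\subsubsection{Constant damping from the interneurons}

For $\Lambda > 0$, define the forms
\begin{align}
\begin{aligned}
\rho_{1} &= 2\Lambda(\sin a)\,h - (2\Lambda^{2} - \cos 2a)\,e, \\
\rho_{2} &= -(\cos 2a)\,h - 2\Lambda(\sin a)\,e.
\end{aligned}
\end{align}
We let $\rR_{0}$ and $\rL_{0}$ receive $\rho_{2}$, and let $\rQ$ and $\rP$ receive, respectively,
\begin{align}
\begin{aligned}
\frac{\rho_{2} + \rho_{1}}{2} &= \Bigl( \Lambda\sin a - \frac{\cos 2a}{2} \Bigr)(h - e) - \Lambda^{2}e, \\
\frac{\rho_{2} - \rho_{1}}{2} &= -\Bigl( \Lambda\sin a + \frac{\cos 2a}{2} \Bigr)(h + e) + \Lambda^{2}e.
\end{aligned}
\end{align}
These terms are available by (i) and (iv).
Since $(\BQ - \BP)/2 = \BE_{e}$ and $(\BP + \BQ)/2 + \BR_{0} + \BL_{0} = \BF_{0}$, we obtain a silent coupling with the transverse Jacobian
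\begin{align}
\BG^{(0)} = \BE_{e}\rho_{1} + \BF_{0}\rho_{2} + \BF_{u}u + \BF_{v}v.
\end{align}

The row and column of $\BG^{(0)}$ for $w$ vanish.
Let $\BG_{4}$ be the remaining block, written in the coordinates $(\Lambda e,h,u,v)$.
Its last three rows do not depend on $\Lambda$.
The first row of $\zeta\bm{I} - \BG_{4}$, divided by $2\Lambda^{2}$, is $(1,-\sin a,0,0) + O(\Lambda^{-2})$.
Eliminating the first coordinate with the limiting row amounts to the substitution $\Lambda e = (\sin a)\,h$, under which
\begin{align}
\rho_{2} = -(\cos 2a + 2\sin^{2}a)\,h = -h.
\end{align}
Therefore,
\begin{align}
\frac{\det(\zeta\bm{I} - \BG_{4})}{2\Lambda^{2}} = \det(\zeta\bm{I} - \BG_{3}) + O(\Lambda^{-2})
\end{align}
uniformly in $\Bxi$ and for bounded $\zeta$.

Take a fixed contour in the open left half-plane that encloses the eigenvalues of $\BG_{3}$ for all $b$.
For large $\Lambda$, Rouch\'e's theorem places three eigenvalues of $\BG_{4}$ inside it.
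The trace shows that the fourth is $-2\Lambda^{2} + O(1)$.
We fix $\Lambda$ so large that $\BG_{4}$ is Hurwitz on $\calT$.

\subsubsection{Damping of the shear}

It remains to move the zero eigenvalue of $\BE_{w}$.
Among the available terms, only those in (iii) detect $w$, and their coefficients have zero mean in $a + b$.
We therefore first give the left null vector a component that oscillates with $a + b$.

Define the form
\begin{align}
y_{1} = (\cos 3b)\Bigl( h + \frac{v}{2} \Bigr) - (\sin 3b)\Bigl( h + \frac{u}{2} \Bigr).
\end{align}
It vanishes on $\BF_{0}$, $\BE_{e}$, and $\BE_{w}$, and satisfies
\begin{align}
\label{eq:y1}
\begin{gathered}
y_{1}(\BR_{0}) = \cos 3b, \qquad y_{1}(\BL_{0}) = -\sin 3b, \\
y_{1}(\BR_{1}) = -\tfrac{1}{2}\sin 3b.
\end{gathered}
\end{align}
For $0 < \epsilon \leq 1$, we modify $\BG^{(0)}$ to
\begin{align}
\label{eq:G1}
\begin{aligned}
\BG^{(1)} ={}& \bigl[ \BE_{e} + \epsilon(\cos 3a)\BR_{0} + \epsilon(\sin 3a)\BL_{0} \bigr]\rho_{1} \\
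&+ \BF_{0}\rho_{2} + \bigl[ \BF_{u} - \epsilon y_{1}(\BF_{u})\BE_{w} \bigr]u \\
&+ \bigl[ \BF_{v} - \epsilon y_{1}(\BF_{v})\BE_{w} \bigr]v.
\end{aligned}
\end{align}
Every new coefficient is a product of a third harmonic with harmonics of order at most two in the same angle.
It thus has zero mean, and the new terms are available by (i) and (ii).

The column of $\BG^{(1)}$ for $w$ is still zero, and its block for $(e,h,u,v)$ differs from that of $\BG^{(0)}$ by $O(\epsilon)$.
We fix $\epsilon$ so small that this block remains Hurwitz on $\calT$.
Zero is then a simple eigenvalue with the right null vector $\BE_{w}$.
With $\gamma = 3(a + b)$, the left null vector is
\begin{align}
y = w + \epsilon y_{1} - \epsilon^{2}(\cos\gamma)\,e, \qquad y(\BE_{w}) = 1.
\end{align}
To see this, we apply $y$ to the four vectors in Eq.~\eqref{eq:G1}.
By Eq.~\eqref{eq:y1}, the first gives
\begin{align}
\epsilon^{2}(\cos 3a\cos 3b - \sin 3a\sin 3b - \cos\gamma) = 0.
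\end{align}
The other three give zero because $e$ and $w$ vanish on $\BF_{0}$, $\BF_{u}$, and $\BF_{v}$, and $y_{1}(\BF_{0}) = 0$.

Finally, (iii) provides
\begin{align}
\begin{aligned}
\BD ={}& \epsilon^{-2}(\cos\gamma)\bigl[ \BQ(d - e) - \BP(d + e) \bigr] \\
&+ (\cos 2\gamma)\BR_{1}d.
\end{aligned}
\end{align}
Since $d(\BE_{w}) = 1/2$, we have
\begin{align}
\BD\BE_{w} = \epsilon^{-2}(\cos\gamma)\BE_{e} + \tfrac{1}{2}(\cos 2\gamma)\BR_{1},
\end{align}
and hence
\begin{align}
\begin{aligned}
y(\BD\BE_{w}) &= -\cos^{2}\gamma + \frac{\cos 2\gamma}{2}\Bigl( 1 - \frac{\epsilon}{2}\sin 3b \Bigr) \\
&= -\frac{1}{2} - \frac{\epsilon}{4}\cos 2\gamma\,\sin 3b \leq -\frac{1}{4}.
\end{aligned}
\end{align}
The condition~\eqref{eq:criterion} holds, so $\BG^{(1)} + \delta\BD$ is Hurwitz on $\calT$ for small $\delta > 0$.
Thus, choosing $\eta$, $\Lambda$, $\epsilon$, and $\delta$ in this order gives a stabilizer with eight oscillators.
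By Eq.~\eqref{eq:pcf}, all its PCFs are trigonometric polynomials.

\subsection{Necessity of nonreciprocal coupling}

The ladder of Ref.~\cite{Namura2024} is reciprocal in the sense that $\Gamma_{ji}(-\varphi) = -\Gamma_{ij}(\varphi)$, which makes its Jacobian symmetric.
No stabilizer is reciprocal, for any number of linearly locked interneurons.
Otherwise, its Jacobian would be symmetric, zero on $\calS$, and negative definite on $\calS^{\perp}$, so that $\Bsigma \cdot \BJ\Bsigma < 0$ at every $\Bxi$.
However, $\average{\BJ\Bsigma} = \bm{0}$, because the terms of Eq.~\eqref{eq:jacobian} with $\Bp_{i} \neq \Bp_{j}$ have zero mean and the others have $\sigma_{i} = \sigma_{j}$.

\section{Results for Gait Transitions}
\label{sec:results}

In this section, we combine the stabilizer with the base network to prove Eq.~\eqref{eq:main2}.
We then evaluate the bounds for a controller of Ref.~\cite{Namura2024}.

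\subsection{Stability under switching}
\label{sec:switching}

Fix a stabilizer for $2m$ legs and the interneurons $\rP$ and $\rQ$, as given by Sec.~\ref{sec:two} and Appendix~\ref{sec:legs}.
We add $K$ times this stabilizer to the base network~\eqref{eq:base}.
The functions $A$ and $B$ may be switched at any locally finite set of times, provided that $|A|$, $|B|$, $|A'|$, and $|B'|$ never exceed a number $H$.
On $\calS$, Eq.~\eqref{eq:reduced} holds exactly for every $K$.

We show that there are positive constants $M_{*}$, $K_{*}$, $\lambda_{*}$, and $d_{*}$, depending only on $m$, with the following property.
If $K > K_{*}H$ and $\dist(\Btheta(0),\calS) < d_{*}$, then the solution of the nonlinear phase equations satisfies
\begin{align}
\label{eq:nonlinear}
\dist(\Btheta(t),\calS) \leq M_{*}\exp(-\lambda_{*}Kt)\dist(\Btheta(0),\calS)
\end{align}
for all $t \geq 0$.
The argument is the usual one for slowly varying systems~\cite{Desoer1969}.

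We write $\Btheta = \phi\bm{1} + \alpha\bm{s} + \beta\bm{k} + \Bx$ with $\Bx \in \calS^{\perp}$, and denote the transverse Jacobian of the stabilizer by $\BG(\Bxi)$.
The base network is tangent to $\calS$, and the stabilizer vanishes on $\calS$.
Taylor's theorem therefore gives
\begin{align}
\begin{aligned}
\dot{\Bx} &= K\BG(\Bxi)\Bx + O\bigl( H\norm{\Bx} + K\norm{\Bx}^{2} \bigr), \\
\dot{\Bxi} &= O\bigl( H + K\norm{\Bx} \bigr),
\end{aligned}
\end{align}
with constants depending only on $m$.
Since $\BG$ is Hurwitz, the equation $\BG^{\top}\BW + \BW\BG = -\bm{I}$ has a unique solution $\BW(\Bxi)$, which is positive definite and smooth on $\calT$.
By compactness, its derivatives are bounded and its eigenvalues lie in an interval $[W_{-},W_{+}]$ with $W_{-} > 0$.
Hence, for a constant $C_{4} > 0$,
\begin{align}
\frac{d}{dt}(\Bx \cdot \BW\Bx) \leq \bigl( -K + C_{4}H + C_{4}K\norm{\Bx} \bigr)\norm{\Bx}^{2}.
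\end{align}

If $K > 4C_{4}H$, the right-hand side is at most $-K\norm{\Bx}^{2}/2$ as long as $\norm{\Bx} \leq 1/(4C_{4})$.
During this time, Eq.~\eqref{eq:nonlinear} holds with
\begin{align}
M_{*} = \sqrt{W_{+}/W_{-}}, \qquad \lambda_{*} = 1/(4W_{+}).
\end{align}
We take $K_{*} = 4C_{4}$ and $d_{*} = 1/(4C_{4}M_{*})$.
Then, $\norm{\Bx}$ never reaches $1/(4C_{4})$, and Eq.~\eqref{eq:nonlinear} holds for all $t \geq 0$.

The same calculation for the linearized equation gives Eq.~\eqref{eq:attract} with $M = M_{*}$ and rate $\lambda_{*}K$.
Since $K$ can be arbitrarily large, this proves Eq.~\eqref{eq:main2}.
The case $A = B = 0$ is included: with the gait controller turned off, every symmetric gait is a phase-locked state, and the family of these states remains attracting.

\subsection{Example of the tetrapod controller}

With the parameters simulated in Ref.~\cite{Namura2024}, the tetrapod controller is
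\begin{align}
A(\varphi) = B(\varphi) = 0.8\,(2\cos\varphi + 1).
\end{align}
The target $(2\pi/3,2\pi/3)$ is approached at the rate $\lambda_{0} = 0.8\sqrt{3}$, and $\Delta = -1.6(\sin\alpha + \sin\beta)$.
The point $(4\pi/3,4\pi/3)$, which is the backward right tetrapod gait, is also fixed.
By Eq.~\eqref{eq:shear}, the shear grows there at the rate $2\lambda_{0}$ in every six-oscillator network that realizes this controller.
The transitions simulated in Ref.~\cite{Namura2024} do not visit this region.

Since $\average{|\sin\alpha + \sin\beta|} = 8/\pi^{2}$, we have $\kappa = 6.4/\pi^{2}$.
Every realization with one interneuron that satisfies Eq.~\eqref{eq:attract} therefore has
\begin{align}
M \geq \exp\left( \frac{\sqrt{3}\pi^{2}}{8}\,\frac{\lambda}{\lambda_{0}} \right).
\end{align}
For example, the rate $\lambda = 5\lambda_{0}$ requires $M > 4 \times 10^{4}$.
With two interneurons, the overshoot stays bounded as $\lambda/\lambda_{0} \to \infty$.
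A large ratio $\lambda/\lambda_{0}$ is compatible with weak coupling, because multiplying all PCFs of our networks by a small factor only rescales time in the frame rotating with frequency $\omega$.

\section{Conclusions}
\label{sec:conclusions}

We determined how many linearly locked interneurons a pairwise-coupled phase network needs to stabilize the symmetry of all gaits while keeping two independent phase-difference equations with finitely many, and at least one, fixed points.
Without interneurons, these equations dictate the growth of the shear, and exponential attraction on the whole torus is impossible.
With one interneuron, the logarithm of the least overshoot grows linearly with the rate.
With two, a single fixed coupling gives any rate with bounded overshoot, for any even number of legs from six upward and for arbitrary switching times.

The results concern the phase equations near the symmetric states.
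We have not optimized $M_{*}$, and the separated timescales of the construction may make it large.
We also leave open whether one interneuron whose phase depends nonlinearly on the leg phases can replace the two used here, and how many interneurons a quadruped needs.

\appendix

\section{Networks with more than six legs}
\label{sec:legs}

We here extend the stabilizer of Sec.~\ref{sec:two} by one leg at a time, without adding interneurons.
At the intermediate stages, the two sides may have different numbers of legs.
The integer $\nu$ is chosen for the final value of $m$ from the outset.

At each stage, the forms $e$, $h$, $d$, and all second differences are coordinates on $\calX$.
The Jacobian of a silent coupling can thus be written as
\begin{align}
\BJ = \sum_{\ell}\BV_{\ell}(\Bxi)\,\ell,
\end{align}
where $\ell$ runs over these forms and $\BV_{\ell}$ has one component for each oscillator.
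The induction hypothesis is that there is a stabilizer with the following property.
For each second difference $\ell$, the vector $\BV_{\ell}$ is supported on the legs of the same side and is a zero-mean trigonometric polynomial in $b$.
The stabilizer of Sec.~\ref{sec:two} has this property, because the terms (i), (iii), and (iv) involve only $e$, $h$, and $d$.

Suppose that $\rR_{k}$ with $k \geq 1$ is the last right leg, and add $\rR_{k+1}$.
The left side is treated in the same way.
Let
\begin{align}
\begin{aligned}
z_{0} &= r_{k} - 2r_{k-1} + r_{k-2}, \\
z &= r_{k+1} - 2r_{k} + r_{k-1},
\end{aligned}
\end{align}
so that $z_{0}$ is an old coordinate and $z$ is the new one.
Let $\BE$ be the old basis vector dual to $z_{0}$, and let $\BG$ be the old transverse Jacobian.
While $\rR_{k+1}$ is uncoupled, the old coordinates $\Bx$ and the new one obey $\dot{\Bx} = \BG\Bx$ and $\dot{z} = \bm{c}\Bx$, where $\bm{c}(\Bxi)$ is a row vector.

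Choose an integer $n \geq 1$ larger than all frequencies in $b$ of $\BV_{z_{0}}$, and add the term $-\epsilon(\sin nb)\BV_{z_{0}}z$ with a new parameter $\epsilon > 0$.
Its coefficients have zero mean, so it is available by (ii).
The transverse Jacobian becomes
\begin{align}
\tilde{\BG} =
\begin{bmatrix} \BG \\ \bm{c} \end{bmatrix}
\begin{bmatrix} \bm{I} & -\epsilon(\sin nb)\BE \end{bmatrix}.
\end{align}
Reversing the order of the two factors shows that its eigenvalues, with multiplicity, are zero and those of $\BG - \epsilon(\sin nb)\BE\bm{c}$.
The latter matrix is Hurwitz on $\calT$ for small $\epsilon$.
The right and left null vectors of $\tilde{\BG}$ are
\begin{align}
\Bx_{0} = \begin{bmatrix} \epsilon(\sin nb)\BE \\ 1 \end{bmatrix}, \qquad
y = \begin{bmatrix} -\bm{c}\BG^{-1} & 1 \end{bmatrix},
\end{align}
and $y(\Bx_{0}) = 1 + O(\epsilon)$ is positive for small $\epsilon$.

We fix such an $\epsilon$ and take, again by (ii),
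\begin{align}
\BD = -\BR_{k+1}\bigl[ 2\epsilon^{-1}(\sin nb)\,z_{0} + (\cos 2nb)\,z \bigr].
\end{align}
The displacement $\BR_{k+1}$ changes only $z$, so $y(\BR_{k+1}) = 1$ and
\begin{align}
y(\BD\Bx_{0}) = -2\sin^{2}nb - \cos 2nb = -1.
\end{align}
By the condition~\eqref{eq:criterion}, $\tilde{\BG} + \delta\BD$ is Hurwitz on $\calT$ for small $\delta > 0$.
All added terms are of type (ii), so the induction hypothesis is preserved.
Thus, a stabilizer with two interneurons exists for every $m \geq 3$.

\begin{thebibliography}{99}

\bibitem{Wilson1966}
D.~M. Wilson, Insect walking, Annu. Rev. Entomol. \textbf{11}, 103 (1966).

\bibitem{Ijspeert2008}
A.~J. Ijspeert, Central pattern generators for locomotion control in animals and robots: A review, Neural Netw. \textbf{21}, 642 (2008).

\bibitem{Kuramoto1984}
Y.~Kuramoto, \textit{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).

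\bibitem{Nakao2016}
H.~Nakao, Phase reduction approach to synchronisation of nonlinear oscillators, Contemp. Phys. \textbf{57}, 188 (2016).

\bibitem{Golubitsky1998}
M.~Golubitsky, I.~Stewart, P.-L. Buono, and J.~J. Collins, A modular network for legged locomotion, Physica D \textbf{115}, 56 (1998).

\bibitem{Aminzare2018}
Z.~Aminzare, V.~Srivastava, and P.~Holmes, Gait transitions in a phase oscillator model of an insect central pattern generator, SIAM J. Appl. Dyn. Syst. \textbf{17}, 626 (2018).

\bibitem{Pham2007}
Q.-C. Pham and J.-J. Slotine, Stable concurrent synchronization in dynamic system networks, Neural Netw. \textbf{20}, 62 (2007).

\bibitem{Namura2024}
N.~Namura and H.~Nakao, A central pattern generator network for simple control of gait transitions in hexapod robots based on phase reduction, arXiv:2404.17139 (2024).

\bibitem{Namura2025}
N.~Namura, R.~Muolo, and H.~Nakao, Optimal interaction functions realizing higher-order Kuramoto dynamics with arbitrary limit-cycle oscillators, arXiv:2510.14501 (2025).

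\bibitem{Muolo2026}
R.~Muolo, H.~Nakao, and C.~Bick, Physical and emergent nonpairwise interactions in oscillator networks: from higher-order phase reduction to coupling design, arXiv:2609.20632 (2026).

\bibitem{Kuehn2026}
C.~Kuehn and F.~Murphy, Emergent higher-order structure from fast adaptive networks, arXiv:2603.19382 (2026).

\bibitem{Sclosa2023}
D.~Sclosa, Kuramoto networks with infinitely many stable equilibria, arXiv:2207.08182 (2022).

\bibitem{Namura2024optimal}
N.~Namura and H.~Nakao, Optimal coupling functions for fast and global synchronization of weakly coupled limit-cycle oscillators, arXiv:2401.05354 (2024).

\bibitem{Willems1972}
J.~C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Ration. Mech. Anal. \textbf{45}, 321 (1972).

\bibitem{Fisher1958}
M.~E. Fisher and A.~T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. \textbf{54}, 417 (1958).

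\bibitem{Kato1976}
T.~Kato, \textit{Perturbation Theory for Linear Operators}, 2nd ed. (Springer, Berlin, 1976), Chap.~II.

\bibitem{Desoer1969}
C.~A. Desoer, Slowly varying system $\dot{x} = A(t)x$, IEEE Trans. Autom. Control \textbf{14}, 780 (1969).

\end{thebibliography}

\end{document}
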